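# Merged TreeSHAP: The Smoothed Cost of Explaining Each Logarithmic-Depth Forest from Local Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact TreeSHAP algorithms pass over all $K$ leaves of an ensemble for every sample. Fast TreeSHAP v2 showed that precomputed tables make this pass cheaper. We ask how much precomputation can save on each individual forest and data distribution. For path-dependent SHAP and depth $O(\log K)$, the answer is a combinatorial quantity $\kappa$, which counts the small feature sets on which a sample and a reference disagree along some path.

For every $\delta>0$, our algorithm returns exact SHAP values in expected time $K^{\delta}\kappa$ after polynomial preprocessing. The preprocessing is almost linear at depth $o(\log K)$. Conversely, perturb the leaf values by arbitrarily small noise and replace each feature with constant probability. Then every exact *local* algorithm needs $K^{-\delta}\kappa$ memory reads, even with unlimited preprocessing and memory. Local means that each read is triggered by $O(\log K)$ features. This bound uses no complexity conjecture. At constant depth we also remove locality: a polynomial improvement, with polynomial preprocessing, on any one efficiently constructible family of instances would refute the OuMv$_h$ hypothesis for every large order $h$.

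## 1 Introduction

A deployed tree ensemble is trained rarely and explained millions of times. TreeSHAP [1] spends $O(KD^2)$ operations per sample on an ensemble with $K$ leaves in total and depth $D$. Yang [2] observed that much of this work is repeated across samples. Fast TreeSHAP v2 stores $2^D$ numbers per leaf in a Prep step, and its Score step then takes $O(KD)$ time.

The factor $K$ remains. It is natural to ask how much of it is also repeated work. A worst-case bound cannot answer this for the owner of a particular model, because some forests and some data admit much more reuse than others.

In this paper we answer the question instance by instance. We treat all forests of depth $O(\log K)$, the range in which the tables of [2] have polynomial size. Features may be real-valued, dependent, and tested repeatedly along a path. There are three results.

- **An algorithm.** Merged TreeSHAP combines the tables of different leaves and trees. Its Score time is within a factor $K^\delta$ of the number of *live pairs*, a count of small feature sets (Theorem 1).
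- **A matching lower bound.** Once leaf values and data are perturbed, no local algorithm does polynomially better on any forest or any distribution (Theorem 2 and Corollary 4). Some perturbation is necessary, since an all-zero forest or a constant sample is trivial to explain.
- **A reduction for unrestricted algorithms.** At constant depth, every efficiently constructible perturbed instance contains a dense online tensor problem of essentially the same size as its expected number of live pairs (Theorem 3).

The resulting cost takes very different values on natural instances. It is polynomially sublinear in $K$ on polynomially sparse independent data. It is almost linear in $K$ for a typical balanced tree on $\omega(\log K)$ uniform bits. All results are asymptotic, and we report no implementation.

## 2 Related Work

Time $O(KD)$ was later achieved without tables [3, 4], and recent methods use quadrature [5, 6]. Woodelf [7] extends per-leaf tables to background SHAP. All of these visit every leaf. FourierSHAP [8] is the closest earlier way of merging work across leaves: it computes interventional values from a sparse Fourier expansion over binary features. ReTRY [9] reuses work across interaction indices for one fixed sample. The lower bounds of [10] count coalition evaluations. We know of no earlier instance-wise bound on Score time.

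Related data structures exist for partial match [11, 12] and for matrices of low VC-dimension [13]. Polynomial lower bounds for unrestricted static data structures are a long-standing open problem (see [12]), which is why Theorem 2 assumes locality. The OuMv$_h$ hypothesis is due to Jin and Xu [14]. Several other fine-grained hypotheses have recently been refuted [15, 16]. We therefore state Theorem 3 as a reduction, and nothing else depends on the hypothesis.

Our notion of optimality combines universal optimality [17] with smoothed analysis [18]. Several tools are borrowed:

- Lemma 5 is a range tree [19].
- Lemma 6 is a fingerprint argument in the style of Kleitman and Winston [20].
- The proof of Theorem 2 is an encoding argument related to cell sampling [21].
- The proof of Theorem 3 uses color coding [22], random self-reduction, and a counting identity known from the lex game [23].

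## 3 Background

### 3.1 SHAP Values for Trees

The ensemble has $K$ leaves, depth $D\ge1$, and features $[n]$. We discard unused features, so $n\le K$. Covers are positive integers, at most $r$, and each internal cover is the sum of its children's covers. Logarithms are to base 2.

Leaf $k$ has value $v_k$, and $D_k$ is the set of features on its path. For $j\in D_k$, let $\sigma_{kj}(x)\in\{0,1\}$ indicate that $x_j$ passes all tests of feature $j$ on this path. Let $R_{kj}$ be the product of the covering ratios of these tests. Then

$$\prod_{j\in D_k}R_{kj}\ge 1/r,\qquad 1/r\le R_{kj}\le 1-1/r. \tag{1}$$

Writing the Shapley weights in [2, Theorem 1] as Beta integrals gives the path-dependent SHAP values $\phi_i(x)=\sum_k v_k\,a_{ki}(x)$. Here $a_{ki}=0$ for $i\notin D_k$, and otherwise

$$a_{ki}(x)=\big(\sigma_{ki}(x)-R_{ki}\big)\int_0^1\prod_{j\in D_k\setminus\{i\}}\big(t\,\sigma_{kj}(x)+(1-t)R_{kj}\big)\,dt. \tag{2}$$

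We use the function $\beta(u,s)=(e(1+u/s))^s$. It is increasing in both arguments and satisfies $\binom{u}{\le s}\le\binom{u+s}{s}\le\beta(u,s)$. For $u\le c\log K$ and $s\le\lceil\varepsilon\log K\rceil$,

$$\beta(u,s)\le K^{\varepsilon\log(e(1+c/\varepsilon))+o(1)}, \tag{3}$$

and $\varepsilon\log(e(1+c/\varepsilon))\to0$ as $\varepsilon\to0$.

### 3.2 Perturbed Instances

**Data.** Draw $\theta\in\mathbb R^n$ from an arbitrary distribution. Fix a product distribution $\nu$ and a rate $\eta\in(0,1]$. The sample $x$ is obtained by replacing each $\theta_j$, independently with probability $\eta$, by a draw from $\nu_j$. We write $\mu$ for the law of $x$.

The case $\eta=1$ gives every distribution with independent features. If $\nu$ is a point mass, the model describes arbitrary data in which entries go missing at random and are imputed.

**Leaf values.** Given arbitrary values $v_k^0$ and any $\lambda>0$, set $v_k=v_k^0+\lambda\xi_k$, where the $\xi_k$ are independent uniform bits.

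Put $\gamma=r^{-2}4^{-D}$. An algorithm is *accurate* if every output has additive error at most $\lambda\gamma2^{-D-3}$. Exact algorithms are accurate. If $r$, $1/\lambda$ and $2^D$ are polynomial in $K$, accuracy requires only $O(\log K)$ fractional bits.

### 3.3 Local Algorithms

For Theorem 2, an algorithm may be tailored to the splits, the covers, $v^0$, $\lambda$ and $\mu$, and it may use random coins. Its Prep step encodes $\xi$ in any number of $w$-bit cells. Its Score step receives one sample $x$, reads cells adaptively, and outputs all $n$ values. We charge only for the cells read.

The algorithm is **$m$-local** if the following holds for all $\xi$ and all coins. Whenever it reads a cell on input $x$, there is a set of at most $m$ features such that it reads this cell on every input that agrees with $x$ on that set.

Cell contents and the computation performed on them are unrestricted. The algorithms of [1, 3–6] read every leaf regardless of $x$, so they are local for every $m$. The table methods [2, 7] are $D$-local. A table whose address is found by inspecting $m$ features, even adaptively, is $m$-local. Addressing by a hash of many features is excluded.

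## 4 Merged TreeSHAP

For two samples $x$ and $z$, let

$$F_k(x,z)=\{j\in D_k:\sigma_{kj}(x)\ne\sigma_{kj}(z)\}.$$

A pair $(S,i)$, with $S\subseteq[n]$ and $i\notin S$, is **live** if some leaf $k$ has $S\subseteq F_k(x,z)$ and $i\in D_k$. Such a leaf is a *witness*. Define

$$\Delta_s(x,z)=\#\{\text{live pairs with }|S|\le s\},\qquad \kappa_s=\mathbb E\,\Delta_s(x,z),$$

where $x\sim\mu$ and $z\sim\nu$ are independent. A pair is counted once, however many witnesses it has. We always have $n\le\Delta_s\le KD\beta(D,s)$.

### 4.1 Merged TreeSHAP Algorithm

**Prep** receives the ensemble and a reference sample $z$.

1. Expand the contribution of each leaf as a polynomial in the indicators of disagreement with $z$.
2. Give each monomial a *fingerprint* $S$, consisting of at most $s$ of its features. Choose fingerprints so that all monomials with the same fingerprint together involve only $O(\log K)$ features.
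3. For each $(S,i)$, add the monomials of $\phi_i$ with fingerprint $S$, across all trees. Store the sum $G_{S,i}$ in a range tree.
4. Build an index for listing live pairs.

**Score** lists the live pairs $(S,i)$ with $|S|\le s$ and adds $G_{S,i}(x)$ to $\phi_i$ for each.

#### 4.1.1 Complexity Analysis

**Theorem 1.** *For every forest and reference $z$, the following hold deterministically. Time counts arithmetic operations, comparisons and memory accesses.*

*(a) Fix $c,\varepsilon,\delta>0$. If $D\le c\log K$ and $s=\lceil\varepsilon\log K\rceil$, then Prep takes time polynomial in $K$. Score returns the exact SHAP values of any $x$ in time $O(K^\delta\Delta_s(x,z))$.*

*(b) If $D=o(\log K)$, then Prep takes time $K^{1+o(1)}$ and Score takes time $K^{o(1)}\Delta_D(x,z)$. For constant $D$, both $K^{o(1)}$ factors are polylogarithmic.*

*In both cases the algorithm is $O(\log K)$-local.*

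The proof is in Appendix A.1. The degree of the polynomial in (a) depends on $c$, $\varepsilon$ and $\delta$, and it is large when $\varepsilon$ is small.

### 4.2 Lower Bounds

**Theorem 2.** *Take any perturbed instance and any integers $s,m\ge1$. Suppose that an accurate $m$-local algorithm reads $q$ cells in expectation over $\xi$, $x\sim\mu$ and its coins. Then*

$$q\ \ge\ \frac{\eta^s\,\kappa_s}{w\,D\,\beta(D,s)\,\beta(m,s)}.$$

The proof (Appendix A.3) considers a collection of samples that differ from a given one in at most $s$ features. Their explanations reveal many of the bits $\xi_k$. Yet a local algorithm reads few more cells on all of them together than on one typical sample.

To remove locality we use the OuMv$_h$ problem. One preprocesses $X\subseteq[K]^h$ and then decides, online, whether $X$ meets a given box $U_1\times\dots\times U_h$. The hypothesis [14, Hypotheses 1.3 and 1.4] rules out answering $K$ queries in total time $O(K^{h+1-\delta})$, for any $\delta>0$, after polynomial preprocessing. We read it as covering bounded-error randomized word-RAM algorithms.

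**Theorem 3.** *Fix $D$, $\eta$ and $\delta>0$. Consider any sequence of perturbed instances of depth at most $D$, where the $K$-th instance has at most $K$ leaves and $O(\log K)$-bit numbers. Assume that it can be constructed, and that $\theta$ and $\nu$ can be sampled, in time polynomial in $K$.*

*Suppose that an accurate word-RAM algorithm with polynomial Prep time has expected Score time at most $K^{-\delta}\kappa_D$ for all large $K$. Then the OuMv$_h$ hypothesis fails for every $h\ge\max(D,2)$.*

The proof is in Appendix A.4. The reduction leaves the splits and covers unchanged, and it uses only the bits $\xi$ to store $X$.

### 4.3 Merged TreeSHAP Summary

**Corollary 4.** *For all $c\ge2$ and $\delta>0$, the following holds for every sufficiently small $\varepsilon>0$, with $s=\lceil\varepsilon\log K\rceil$ and $K$ large. Let $D,m,w\le c\log K$ and $\eta\ge1/c$. On every perturbed instance:*

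- *Merged TreeSHAP with $z\sim\nu$ has polynomial Prep time and expected Score time at most $K^\delta\kappa_s$.*
- *Every accurate $m$-local algorithm reads at least $K^{-\delta}\kappa_s$ cells in expectation.*

*For the cost of the worst sample, both statements hold with any fixed reference $z$ and with $\max_x\Delta_s(x,z)$ in place of $\kappa_s$. This version needs no assumption on the data.*

*Proof.* The first two statements follow from Theorems 1 and 2 and from (3). For the worst-sample lower bound, let $\theta$ be a maximizing sample, let $\nu$ be the point mass at $z$, and take $\eta=1/2$. Each live pair of $(\theta,z)$ stays live with probability at least $2^{-s}$. Hence $\kappa_s\ge2^{-s}\Delta_s(\theta,z)$, and Theorem 2 applies. ∎

Table 1 collects the bounds for constant $\eta$ and $m,w=O(\log K)$. Its first two rows use $s=D$, and tildes hide polylogarithmic factors.

**Table 1: Expected cost on each perturbed instance.**

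| Depth | Prep | Score | Local lower bound |
|---|---|---|---|
| $O(1)$ | $\tilde O(K)$ | $\tilde O(\kappa_D)$ | $\tilde\Omega(\kappa_D)$ |
| $o(\log K)$ | $K^{1+o(1)}$ | $K^{o(1)}\kappa_D$ | $K^{-o(1)}\kappa_D$ |
| $O(\log K)$ | $K^{O(1)}$ | $K^{\delta}\kappa_s$ | $K^{-\delta}\kappa_s$ |

## 5 Evaluation

We evaluate the cost analytically in four settings. Throughout, $D=O(\log K)$, and $\delta>0$ is arbitrary with $\varepsilon$ chosen small enough.

**Sparse independent features.** Suppose that each feature is nonzero with probability $p=n^{-\alpha}$, where $0<\alpha<1$. Let $K=\Theta(n^\ell)$ for a fixed integer $\ell\ge2$. This fits Section 3.2 with $\eta=1/2$, with $\nu$ concentrated at $0$, and with $\theta$ of density $2p$. A pair $(S,i)$ is live only if all features of $S$ are nonzero. Separating $|S|<\ell$ from $|S|\ge\ell$ gives

$$\kappa_s\le n\sum_{u<\ell}(np)^u+KD\beta(D,s)\,p^\ell .$$

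Every such forest is therefore explained in expected time $O(K^{1-\alpha(1-1/\ell)+\delta})$.

No local algorithm improves this exponent in general. For binary features, take one complete depth-$\ell$ tree on each set of $\ell$ features. Then $\kappa_s=\Omega(n^\ell p^{\ell-1})=\Omega(K^{1-\alpha(1-1/\ell)})$.

**Few non-default features.** If $x$ differs from $z$ in at most $c\log K$ coordinates, then $\Delta_s(x,z)\le n\beta(c\log K,s)$. Score takes time $O(nK^\delta)$, which is close to the output length. No independence is needed.

**Dense features.** Let $N_s$ be the number of distinct nonempty sets of at most $s+1$ features that occur together on a path. We always have $\kappa_s\le(s+1)N_s$. If the features are uniform bits and no path repeats a feature, then also $\kappa_s\ge2^{-s}N_s$. In this case the cost is determined by the variety of feature combinations in the forest.

**A typical balanced tree.** Take one complete tree of depth $\log K$ on $n=\omega(\log K)$ uniform bits. Each node tests a random feature not tested above it. Choose one path in each of the $K/2^{s+1}$ bottom subtrees of height $s+1$.

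Given the upper levels, two of these paths have the same feature set with probability at most $\binom{n-D}{s+1}^{-1}=K^{-\omega(1)}$. With high probability all the sets are distinct, and then $\kappa_s\ge K2^{-2s-1}$. Thus, for almost every such tree with perturbed leaves, every accurate local algorithm needs $K^{1-\delta}$ reads.

## 6 Conclusion

At logarithmic depth, the number of live pairs determines the exponent of the best local Score time on every perturbed instance. Merged TreeSHAP approaches this exponent with polynomial preprocessing. At constant depth, beating it on any efficiently constructible family would give faster algorithms for dense online tensor queries.

The lower bounds concern accurate explanations of one sample at a time. They do not cover coarse approximations or the joint processing of a batch. Two questions remain open: the instance-wise cost at larger depth, and the cost at depth $\Theta(\log K)$ when memory must be almost linear.

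## A Appendix

### A.1 Proof of Theorem 1

An *orthant* is a function $\prod_{j\le d}\mathbf 1\{x_j>p_j\}$, where $p_j\in[-\infty,\infty)$.

**Lemma 5.** *Fix an integer $b\ge2$. A weighted sum of $P\le b^H$ orthants in $d$ variables can be preprocessed in time $Pb^d\binom{d+H}{d}$ and then evaluated in time $\binom{d+H}{d}$. Both bounds omit factors polynomial in $d+H$.*

*Proof.* If $d=0$, store the total weight. If $H=0$, store the single orthant. Otherwise, sort the orthants by $p_d$ and cut them into at most $b$ blocks of size at most $b^{H-1}$. For each block, build two structures:

- one for the block itself, with parameters $(d,H-1)$;
- one for the union of the earlier blocks, ignoring coordinate $d$, with parameters $(d-1,H)$.

A query selects the first block containing some $p_d\ge x_d$, or the last block if there is none. Earlier blocks pass the test on coordinate $d$, and later blocks fail it. The answer is therefore the sum of the answers of the two structures for the selected block. By Pascal's rule, the recursion has at most $\binom{d+H}{d}$ leaves.

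The maximum number $Y(d,H)$ of structures containing a given orthant satisfies

$$Y(d,H)\le1+Y(d,H-1)+(b-1)Y(d-1,H),$$

with $Y=1$ in the base cases. Induction gives $Y(d,H)\le2b^d\binom{d+H}{d}-1$, which bounds the preprocessing. ∎

**Lemma 6.** *Let $\mathcal A$ be a family of at most $g^s$ sets, each of size at most $D$, where $g>1$. Put*

$$\deg(S)=\#\{B\in\mathcal A:B\supseteq S\},\qquad C(S)=\{j:\deg(S\cup\{j\})\ge\deg(S)/g\}.$$

*Each $A\in\mathcal A$ has an efficiently computable subset $S(A)$ with $|S(A)|\le s$, $A\subseteq C(S(A))$ and $|C(S(A))|\le gD$.*

*Proof.* Start with $S=\emptyset$. While $A\setminus C(S)$ is nonempty, add one of its elements to $S$. Each step divides $\deg(S)$ by more than $g$, and $\deg(S)\ge1$ because $S\subseteq A$. So there are at most $s$ steps. Finally, $\sum_j\deg(S\cup\{j\})\le D\deg(S)$, which gives $|C(S)|\le gD$. ∎

**Expansion.** Let $\tau_{kj}(x)=\mathbf 1\{j\in F_k(x,z)\}$. By (2), $a_{ki}$ is a function of these bits. Möbius inversion gives

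$$v_ka_{ki}(x)=\sum_{A\subseteq D_k}c_{kiA}\prod_{j\in A}\tau_{kj}(x),$$

and the coefficients take $2^DD^{O(1)}$ operations per leaf. Each $\tau_{kj}$ indicates an interval or its complement, so it is a signed sum of at most three one-dimensional orthants. Each monomial is thus a signed sum of at most $3^D$ orthants.

**Merging.** Let $\mathcal A$ consist of all subsets of the sets $D_k$. In case (a), $|\mathcal A|\le K^{1+c}$, and we apply Lemma 6 with the constant $g=2^{(1+c)/\varepsilon}$. In case (b), take $s=D$, $S(A)=A$ and $C(S)=S$.

Let $G_{S,i}$ be the sum of the terms $(k,i,A)$ with $i\in D_k$ and $S(A\setminus\{i\})=S$. It depends only on the features in $C(S)\cup\{i\}$. If $G_{S,i}(x)\ne0$, then one of its terms has $S\subseteq A\subseteq F_k(x,z)$, so $(S,i)$ is live. Therefore

$$\phi_i(x)=\sum_{S:\ (S,i)\text{ live},\ |S|\le s}G_{S,i}(x).$$

**Listing live pairs.** Build a balanced binary tree of intervals on $[n]$. For each $S\in\mathcal A$ with $|S|\le s$ and each interval $Q$, store

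$$Z_{S,Q}(x)=\sum_{k:\,S\subseteq D_k}\big|(D_k\setminus S)\cap Q\big|\prod_{j\in S}\tau_{kj}(x).$$

Terms with zero coefficient, and sums with no terms, are omitted. The value is positive exactly when $(S,i)$ is live for some $i\in Q$. Descending the interval tree thus lists all such $i$. It uses one evaluation at the root and $O(\log K)$ evaluations per listed feature.

First process $S=\emptyset$. Whenever a live pair $(S,j)$ is found with $|S|<s$ and $j$ larger than every element of $S$, also process $S\cup\{j\}$.

If $(S',i)$ is live and $j=\max S'$, then $(S'\setminus\{j\},j)$ is live with the same witness. By induction on $|S'|$, every live pair with $|S'|\le s$ is found. Each set is processed at most once, so Score makes $O(\Delta_s\log K)$ evaluations.

**Cost.** Store all the functions $G$ and $Z$ by Lemma 5, and index them by balanced search trees. Together they contain $P=O(KD6^D\log K)$ orthants.

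In case (a), each function has $d\le gD+1=O(\log K)$ variables, and $P$ is polynomial in $K$. Choose the constant $b$ so large that $H=\lceil\log_bP\rceil$ satisfies $\beta(d,H)\le K^{\delta/2}$. This is possible by (3). The preprocessing is polynomial, and each evaluation takes time $K^{\delta/2+o(1)}$.

In case (b), take $b=2$. Then $d\le D$, $H=O(\log K)$ and $\binom{d+H}{d}\le\beta(H,D)=K^{o(1)}$. For constant $D$ this is polylogarithmic.

**Locality and precision.** Only the weights stored for the functions $G_{S,i}$ depend on leaf values. Whether such a weight is read is determined by the features in $C(S)\cup\{i\}$, a set that includes $S$. Hence the algorithm is $O(\log K)$-local.

Each output is a sum of polynomially many coefficients $c_{kiA}$. Rounding them to $O(\log K)$ fractional bits therefore gives any prescribed inverse-polynomial error. ∎

### A.2 Hybrid Samples

Let $x$ and $x'$ be two independent perturbations of the same random $\theta$. For $J\subseteq[n]$, let $y^J$ equal $x$ on $J$ and $x'$ elsewhere. Given disjoint sets $J_1,\dots,J_u$, define the mixed difference

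$$\partial f=\sum_{A\subseteq[u]}(-1)^{u-|A|}f\big(y^{\bigcup_{a\in A}J_a}\big).$$

**Lemma 7.**

*(a) For each fixed $J$, the sample $y^J$ has law $\mu$.*

*(b) $\mathbb E\,\Delta_s(x,x')\ge\eta^s\kappa_s$.*

*(c) If $i\notin D_k$, or if some $J_a$ is disjoint from $F_k(x,x')$, then $\partial a_{ki}=0$.*

*(d) Suppose that $i\in D_k\setminus\bigcup_aJ_a$, and that each $J_a\cap D_k$ is a single element of $F_k(x,x')$. Then $|\partial a_{ki}|\ge\gamma$.*

*Proof.* (a) Given $\theta$, all coordinates are independent, and $x_j$ and $x'_j$ have the same law.

(b) Whether $(S,i)$ is live depends only on the coordinates in $S$. With probability $\eta^{|S|}$, independently of $x$, all these coordinates of $x'$ are fresh draws from $\nu$. Sum over the pairs.

(c) In the first case $a_{ki}=0$. In the second, switching $J_a$ changes no $\sigma_{kj}$, so the terms cancel in pairs.

(d) Each of the $u$ differences replaces one factor of the integrand in (2) by $\pm t$. Every other factor is at least $(1-t)R_{kj}$. With $d=|D_k|$, (1) gives

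$$|\partial a_{ki}|\ge r^{-2}\int_0^1t^u(1-t)^{d-1-u}\,dt=\frac{r^{-2}}{d\binom{d-1}{u}}\ge\gamma.\qquad∎$$

### A.3 Proof of Theorem 2

Draw $x,x'$ as above. Let $\mathcal C$ be the set of cells that the algorithm reads on at least one input $y^J$ with $|J|\le s$.

**Few cells are read.** Fix $x$, $x'$, $\xi$ and the coins. Let $J'$ contain each feature independently with probability $p=s/(m+s)$.

Consider a cell read on $y^J$, where $|J|\le s$, and let $W$ be the set of at most $m$ features given by locality. The cell is also read on $y^{J'}$ whenever $J'\cap W=J\cap W$. This event has probability at least

$$p^s(1-p)^m=(1+m/s)^{-s}(1+s/m)^{-m}\ge1/\beta(m,s).$$

So the expected number of reads on $y^{J'}$ is at least $|\mathcal C|/\beta(m,s)$. By Lemma 7(a), $y^{J'}$ has law $\mu$, and it is independent of $\xi$ and the coins. Averaging gives

$$\mathbb E|\mathcal C|\le\beta(m,s)\,q. \tag{4}$$

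**Many bits are determined.** Fix $x$, $x'$ and the coins. Say that leaf $k$ *contains* $(S,i)$ if $S\cup\{i\}\subseteq D_k$. A leaf contains at most $D\beta(D,s)$ pairs with $|S|\le s$.

Start from all live pairs with $|S|\le s$. Repeatedly choose a remaining pair $(S_t,i_t)$ and a witness $k_t$, and discard all pairs contained in $k_t$. This continues for

$$\ell\ge\frac{\Delta_s(x,x')}{D\beta(D,s)}$$

steps. No chosen pair is contained in an earlier witness. In particular, the witnesses are distinct. The choices do not depend on $\xi$.

Fix all bits other than $\xi_{k_1},\dots,\xi_{k_\ell}$. We recover these $\ell$ bits, in reverse order, from the outputs on the inputs $y^J$ with $|J|\le s$.

At step $t$, take the mixed difference of $\phi_{i_t}$ along the singletons of $S_t$. The outputs give it with error at most $\lambda\gamma/8$. By Lemma 7(c), earlier witnesses contribute nothing, and the bits of later witnesses are already known. By Lemma 7(d), the two possible values of $\xi_{k_t}$ lead to differences at least $\lambda\gamma$ apart. Hence $\xi_{k_t}$ is determined.

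**Encoding.** Run Score on these inputs in a fixed order, and record the content of each cell when it is first read. A decoder can replay the runs from this record, detect where it ends, and recover the $\ell$ bits. The record is thus a prefix-free code for $\ell$ uniform bits, and its length is $w|\mathcal C|$. Its expected length is at least $\ell$.

Averaging over everything that was fixed and applying Lemma 7(b), we obtain

$$w\,\mathbb E|\mathcal C|\ge\frac{\eta^s\kappa_s}{D\beta(D,s)}.$$

Together with (4), this proves the theorem. ∎

### A.4 Proof of Theorem 3

A *shape* is a vector $B=(B_1,\dots,B_d)$ of positive integers. Its volume is $|B|=\prod_aB_a$. For $E\subseteq[n]^d$, let $E_j=\{e:(j,e)\in E\}$. We say that $E$ *contains* $B$ if at least $B_1$ of the sets $E_j$ contain $(B_2,\dots,B_d)$. For $d=0$, exactly the nonempty set contains the empty shape. Any shape contained in $E$ has $|B|\le|E|$.

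**Lemma 8.**

*(a) $|E|\le\sum_B|B|$, where the sum runs over the contained shapes whose entries are powers of two.*

*(b) Suppose that $E$ contains $B$, and let $\pi_a:[n]\to[B_a]$ be independent uniformly random maps. Any fixed point of $\prod_a[B_a]$ lies in $(\pi_1\times\dots\times\pi_d)(E)$ with probability at least $2^{-d}$.*

*Proof.* (a) By induction on $d$, the set $E$ contains exactly $|E|$ shapes. Indeed, their number is

$$\sum_{B'}\#\{j:E_j\text{ contains }B'\}=\sum_j|E_j|=|E|.$$

Round each entry of a contained shape down to a power of two. The result $B$ is still contained, and at most $|B|$ shapes round to it.

(b) Among $B_1$ suitable values of $j$, some value receives the required first coordinate with probability at least $1-(1-1/B_1)^{B_1}>1/2$. Apply induction to its set $E_j$, using the remaining independent maps. ∎

Let $q\le K^{-\delta}\kappa_D$ be the expected Score time. Since Score writes $n$ outputs, $q\ge n$. Constants below may depend on $D$, $\eta$ and $h$.

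**Finding a shape.** For some $u\le D-1$, the expected number of live pairs of $(x,x')$ with $|S|=u$ is $\Omega(\kappa_D)$, by Lemma 7(b).

Choose a uniformly random coloring $\chi:[n]\to\{0,\dots,u+1\}$. Call leaf $k$ *colorful* if $D_k$ has exactly one feature of each nonzero color. Its *tuple* lists these features in color order. Let $E$ be the set of tuples of colorful leaves $k$ whose first $u$ entries lie in $F_k(x,x')$. Then $|E|\le K$.

Each live pair with $|S|=u$ yields a tuple with probability at least $(D+1)^{-D}$, and distinct pairs yield distinct tuples. Hence $\mathbb E|E|=\Omega(\kappa_D)$. By Lemma 8(a), one of $O(\log^DK)$ shapes $B$ satisfies

$$\rho\,|B|=\Omega(\kappa_D/\log^DK),\qquad \rho=\Pr[E\text{ contains }B]. \tag{5}$$

Containment can be tested in polynomial time. By Hoeffding's inequality, $K^3$ samples estimate $\rho|B|$ within $K^{-1/3}$ for every candidate with $|B|\le K$, with high probability. So we can find $u$ and $B$ satisfying (5). Also, $1/\rho$ is polynomial in $K$.

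**Storing a tensor.** Let $X\subseteq\prod_a[B_a]$. One *trial* is prepared as follows.

1. By rejection sampling, draw $(\chi,x,x')$ conditioned on $E$ containing $B$.
2. Draw the maps $\pi_a$ and uniform leaf bits $\xi$.
3. Obtain $\xi'$ from $\xi$ by redrawing the bit of every colorful leaf whose tuple is mapped into $X$.
4. Run Prep for both $\xi$ and $\xi'$.

**Answering a query.** Given a box $\prod_aU_a$, let

$$J_a=\{j:\chi(j)=a,\ \pi_a(j)\in U_a\}.$$

Take mixed differences along $J_1,\dots,J_u$. With $2^{u+1}$ calls to Score we obtain, for all $i\in J_{u+1}$,

$$\Gamma_i=\partial\phi_i^{\xi}-\partial\phi_i^{\xi'}=\lambda\sum_k(\xi_k-\xi'_k)\,\partial a_{ki}$$

with error at most $\lambda\gamma/8$. The trial accepts if some estimate exceeds $\lambda\gamma/4$ in absolute value.

A nonzero term must come from a colorful leaf whose tuple is mapped into $X$. By Lemma 7(c), that tuple is also mapped into the box. So the trial never accepts if the box misses $X$.

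Now suppose that the box meets $X$, and fix a common point. By Lemma 8(b), with probability at least $2^{-D}$ some tuple of $E$ is mapped to this point. Let $k$ be a leaf that puts this tuple in $E$, and let $i$ be the tuple's last entry. Lemma 7(d) gives $|\partial a_{ki}|\ge\gamma$.

Given all other bits, at least one of the two values of $\xi'_k$ makes $|\Gamma_i|\ge\lambda\gamma/2$. The trial therefore accepts with probability at least $2^{-D-1}$. Using $O(\log K)$ independent trials reduces the error probability to any fixed inverse polynomial.

**Running time.** First omit the conditioning in step 1. For fixed $\chi$ and maps $\pi_a$, each call then has uniform leaf bits and an independent input of law $\mu$, by Lemma 7(a). Its expected time is $q$. Conditioning on an event of probability $\rho$ raises this to at most $q/\rho$.

Forming the inputs takes $O(n)=O(q)$ time. By (5), a box query takes expected time

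$$O(q\rho^{-1}\log K)=O\big(|B|\,K^{-\delta}\log^{D+1}K\big).$$

Finally, pad $B$ with ones to length $h$. Tile $[K]^h$ with at most $2^hK^h/|B|$ boxes of shape $B$, and build the structure above for each tile. The preprocessing is polynomial. By querying every tile, we answer $K$ queries in expected total time $K^{h+1-\delta+o(1)}$.

By Markov's inequality and a union bound, with high probability all answers are correct and the total time is $O(K^{h+1-\delta/2})$. This contradicts the OuMv$_h$ hypothesis. ∎
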